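# Convergence and termination of iterative graph lifting for path-complete stability certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-complete graphs with quadratic Lyapunov functions give upper bounds on the joint spectral radius (JSR). Ninite and Jungers showed that such a bound is exact when no node has two tight outgoing edges. They derived a node-splitting algorithm from this test and left its convergence and termination open. We extend their test to a necessary and sufficient condition and to an error bound, without assuming that the optimum is attained. We show that their algorithm can fail to converge, and we give a variant that converges for every finite set of matrices. The variant terminates if and only if some finite sequence of lifts yields an exact bound. Finally, the accuracy guaranteed by a De Bruijn graph with $M^\ell$ nodes is reached with $(\mu+o(1))^\ell$ nodes for every irreducible system, where $\mu\le M$ is the growth rate of the number of extremal products. No lifting strategy improves this exponent in general.

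## I. INTRODUCTION

A switched linear system is stable under arbitrary switching exactly when the joint spectral radius of its matrices is below one [2]. The path-complete framework [3] bounds this number from above. It attaches a quadratic form to each node of a labeled graph and a matrix inequality to each edge.

The bound depends on the graph. De Bruijn graphs give bounds that converge to the JSR, but with $M$ modes the graph of order $\ell$ has $M^\ell$ nodes, whatever the matrices are.

Ninite and Jungers [1] proposed to adapt the graph to the system. Their main theorem [1, Theorem 4] states that the bound equals the JSR if the optimum is attained and each node has at most one tight outgoing edge. Otherwise, their algorithm splits a node with the most tight outgoing edges and starts again. It performs well in experiments, but whether it converges or terminates was left open [1, Remark 2].

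*Contributions.* First, we strengthen the optimality certificate (Theorem 2). The new version is necessary and sufficient, comes with an error bound, and does not need an optimal solution to exist.

Second, we address the open question. The algorithm of [1] can stay forever at a wrong value (Proposition 4). We therefore replace the tight subgraph by a minimal subgraph of the same value and add a stopping test. The resulting algorithm never stalls, whichever nodes it splits (Theorem 3). Under a mild fairness condition it always converges, and it terminates whenever any lifting strategy could reach an exact graph (Theorem 4).

Third, we bound the size of the graphs (Theorem 5). One selection rule never needs more nodes than the De Bruijn hierarchy, and can need exponentially fewer. Another replaces the base $M$ in the De Bruijn guarantee by the growth rate $\mu$ of the number of extremal products.

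*Related work.* A single-cycle version of the certificate of [1] is due to Philippe, Essick, Dullerud and Jungers [4, Theorem 3.8]. Lagarias and Wang [5] proved that an ellipsoidal extremal norm forces an optimal product of bounded length. Lemma 6 is their argument adapted to graphs. For a one-node graph with attained optimum, the equivalence of (a), (c) and (d) in Theorem 2 is theirs. The new ingredient is Proposition 1, which links that argument to lifts.

Lifts are the state splittings of symbolic dynamics [6], and Lyapunov functions indexed by sets of switching sequences are studied in [7]. Our telescoping sums are variable-length versions of those in [3], [4]. Favoring products of large norm goes back to Gripenberg [8], and extremal switching sequences are studied in [9].

Polytope methods take a different route. They have polynomial cost in the inverse accuracy when the dimension is fixed [11], and they are exact in the presence of a dominant product [10]. Corollary 1 shows that lifting also terminates in the real case of [10]. Our size bounds compare lifting strategies only.

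*Outline.* Section II collects known facts. Section III describes lifts by prefix codes. Section IV proves the certificate, and Section V analyzes the algorithm. Section VI gives three examples.

*Notations.* We write $\langle M\rangle=\{1,\dots,M\}$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. For a word or path $u$, $|u|$ is its length and $u_{\le j}$ is its prefix of length $\min(j,|u|)$. If $u$ has labels $i_1,\dots,i_k$, then $A_u=A_{i_k}\cdots A_{i_1}$. A path of length zero is a node and has $A_u=I$. The shift $\sigma$ deletes the first letter or edge.

## II. PRELIMINARIES

### A. Problem: computing the joint spectral radius

Let $\mathcal A=(A_1,\dots,A_M)$ be real $n\times n$ matrices, with $M\ge2$. The JSR of the system $x_{k+1}=A_{i_k}x_k$ is
$$\rho(\mathcal A)=\lim_{k\to\infty}\max_{u\in\langle M\rangle^k}\|A_u\|^{1/k}.$$
The spectral radius of any product satisfies $\rho(A_u)\le\rho(\mathcal A)^{|u|}$. We assume $\rho(\mathcal A)>0$, since otherwise every bound below is zero.

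A norm $\nu$ is *extremal* if its operator norm satisfies $\nu(A_i)\le\rho(\mathcal A)$ for all $i$. Such a norm exists when the products of $\mathcal A/\rho(\mathcal A)$ are bounded, in particular when $\mathcal A$ is irreducible [2].

### B. The path-complete framework

A graph $G=(S,E)$ has a finite node set $S$ and labeled edges $E\subseteq S\times S\times\langle M\rangle$. Its *value* $\gamma^\star(G)$ is the infimum of the $\gamma\ge0$ for which there are matrices $P_a\succ0$ with
$$\gamma^2P_a\succeq A_i^\top P_bA_i\qquad\text{for all }(a,b,i)\in E. \tag{1}$$
The graph is *path-complete* if every finite word labels a path. We call a path-complete graph *exact* if its value is $\rho(\mathcal A)$.

A *morphism* $\psi:H\to G$ is a map on nodes that sends edges to edges with the same label. Pulling back solutions of (1) along $\psi$ gives $\gamma^\star(H)\le\gamma^\star(G)$.

For $0\le j\le\ell$, let $D_{\ell,j}$ have node set $\langle M\rangle^\ell$ and, for each word $i_0\cdots i_\ell$, an edge from $i_0\cdots i_{\ell-1}$ to $i_1\cdots i_\ell$ labeled $i_j$. Then $D_{\ell,\ell}$ is the primal De Bruijn graph and $D_\ell:=D_{\ell,0}$ is the dual one. The graph $D_0$ has one node and $M$ loops.

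**Theorem 1** ([3, Theorems 2.4 and 6.1], [4, Corollary 3.6]). *Every path-complete graph $G$ satisfies $\gamma^\star(G)\ge\rho(\mathcal A)$. Moreover, $\gamma^\star(D_{\ell,\ell})\le n^{1/(2\ell+2)}\rho(\mathcal A)$.*

**Lemma 1** ([1, Lemma 2]). *The value of a graph is the largest value of its strongly connected components.*

A *sink* is a node with no outgoing edge. Deleting a sink preserves the value and path-completeness, so we assume that path-complete graphs have none.

The next lemma allows us to work with dual De Bruijn graphs only.

**Lemma 2.** $\gamma^\star(D_\ell)\le\gamma^\star(D_{\ell,\ell})$.

*Proof.* Fix $j<\ell$, and put $C_a=A_{i_j}$ for $a=i_0\cdots i_{\ell-1}$. An edge from $a$ to $b$ carries $C_a$ in $D_{\ell,j}$ and $C_b$ in $D_{\ell,j+1}$. Suppose that $R_a\succ0$ and $\gamma^2R_a\succ C_b^\top R_bC_b$ on all edges. For small $\delta>0$, the matrices $P_a=C_a^\top R_aC_a+\delta I$ satisfy $P_b\preceq\gamma^2R_a$, hence $C_a^\top P_bC_a\preceq\gamma^2P_a$. Thus $\gamma^\star(D_{\ell,j})\le\gamma^\star(D_{\ell,j+1})$. ∎

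## III. LIFTS AS PREFIX CODES

To follow a long sequence of lifts, we name each node by a path of the initial graph. In this section, $G$ is a graph without sinks.

**Definition 1** (Code). A *code* over $G$ is a finite set $W$ of finite paths such that:

1. every infinite path $\omega$ has exactly one prefix in $W$, denoted $W(\omega)$;
2. every path $eb$, with $e$ an edge and $b\in W$, has a prefix in $W$.

The graph $G_W$ has node set $W$. For each path $eb$ as above, it has an edge with the label of $e$, going from the prefix of $eb$ in $W$ to $b$. We identify this edge with the path $eb$.

By the first condition, no member of a code is a proper prefix of another. The paths of length $\ell$ form a code, whose graph we denote by $G^{[\ell]}$. Thus $G^{[0]}=G$ and $D_0^{[\ell]}=D_\ell$. A code $W'$ *refines* $W$ if each member of $W'$ has a prefix in $W$.

**Lemma 3.** *Let $W$ be a code over $G$.*

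*(i) Every infinite path with prefix $v\in W$ has exactly one outgoing edge of $v$ as a prefix.*

*(ii) The infinite paths of $G_W$ are exactly the sequences $W(\omega),W(\sigma\omega),\dots$, carrying the labels of $\omega$, where $\omega$ is an infinite path of $G$. In particular, $G_W$ has no sinks, and it is path-complete if $G$ is.*

*(iii) If $W'$ refines $W$, taking prefixes defines a morphism $G_{W'}\to G_W$.*

*Proof.* An infinite path $\omega$ has exactly one prefix of the form $eb$ with $b\in W$, namely the one with $b=W(\sigma\omega)$. The source of this edge is a prefix of $\omega$, so it is $W(\omega)$. This proves (i) and shows that the sequences in (ii) are paths.

Conversely, take an infinite path of $G_W$ with nodes $a_0,a_1,\dots$ and edges $e_1a_1,e_2a_2,\dots$. Then $a_j$ is a prefix of $e_{j+1}\cdots e_ka_k$ for all $k>j$. Hence $a_j=W(\sigma^j\omega)$ with $\omega=e_1e_2\cdots$. Finally, every edge of $G_{W'}$ starts an infinite path, and the prefix of $W'(\omega)$ in $W$ is $W(\omega)$, so (iii) follows from (ii). ∎

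In particular, there is a morphism $G_W\to G$, which we call the *projection*.

**Definition 2** (Lifts). Let $v\in W$ have at least two outgoing edges in $G_W$. The *forward lift* replaces $v$ in $W$ by its outgoing edges $eb$. The *short lift* replaces $v$ by all its extensions by one edge of $G$.

When the edges leaving $v$ have distinct endpoints, the forward lift is that of [1], with $eb$ playing the role of the copy $v^{(b)}$. Either lift turns $D_0$ into $D_1$, the initial graph in the experiments of [1]. Over $D_0$, a short lift adds exactly $M-1$ nodes.

**Lemma 4.** *Each lift yields a code refining $W$. In a sequence of lifts, no path is lifted twice.*

*Proof.* Since $v$ has two outgoing edges, Lemma 3(i) shows that each of them is strictly longer than $v$. It also gives the first condition of Definition 1 for the forward lift; for the short lift this condition is clear.

Let $eb'$ be a path with $b'$ in the new set, and let $b\in W$ be the prefix of $b'$. The path $eb$ has a prefix $a\in W$. If $a\ne v$, then $a$ is in the new set. If $a=v$, then $eb$ is an outgoing edge of $v$, and it has a prefix in the new set for either lift. This gives the second condition.

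After the lift, $v$ is a proper prefix of a member of every later code, so it belongs to none of them. ∎

## IV. THE CRITICAL SUBGRAPH

The tight subgraph of [1] depends on the optimal solution returned by the solver, and it is undefined when there is no optimal solution. We work with minimal subgraphs instead.

### A. Definition and useful property

**Definition 3** (Critical subgraph). A graph $H$ is *critical* if $\gamma^\star(H)>0$, every node meets an edge, and deleting any edge lowers the value. A *critical subgraph of $G$* is a subgraph that is critical and has value $\gamma^\star(G)$.

One is found by going once through the edges, deleting each edge whose removal keeps the value, and discarding unused nodes. By Lemma 1, a critical graph is strongly connected, so it has no sinks.

For a positive definite family $P$ and an edge $e$, let the *gain* $g_e(P)$ be the least $\gamma\ge0$ for which (1) holds on $e$.

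**Lemma 5.** *Let $H$ be critical with value $\gamma$. If $\limsup_m g_e(P^m)\le\gamma$ for every edge $e$, then equality holds for every edge.*

*Proof.* See Appendix A. ∎

### B. Tight paths and lookahead

Let $G=(S,E)$ have value $\gamma>0$, and take solutions $(\gamma_m,P^m)$ of (1) with $\gamma_m\to\gamma$. For $e=(a,b,i)$, put
$$B_e^m=\gamma^{-1}(P_b^m)^{1/2}A_i(P_a^m)^{-1/2}.$$
Then $\|B_e^m\|\le\gamma_m/\gamma$. After passing to a subsequence, $B_e^m\to B_e$ with $\|B_e\|\le1$. We fix such a sequence and write $B_\pi$ for the product along a path $\pi$.

**Definition 4** (Tight path). A path $\pi$ of $G$ is *tight* if $\|B_\pi\|=1$.

If the optimum is attained, the sequence can be taken constant. Tight paths of length one are then the tight edges of [1]. A longer path is tight when a single nonzero trajectory gives equality on all of its edges.

Define $L_0=0$, $L_{j+1}=L_j+|S|\,|E|^{L_j}$ and $L(G)=L_n$.

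**Lemma 6** (after [5]). *Every tight path of length $L(G)$ has a nonempty closed subpath $c$ with $\rho(A_c)=\gamma^{|c|}$.*

*Proof.* See Appendix B. ∎

**Definition 5** (Lookahead). Let $\psi:H\to G$ be a morphism, where $H$ has no sinks. The *lookahead* $z(a)$ of a node $a$ is the longest common prefix, possibly infinite, of the images of all infinite paths of $H$ starting at $a$. When $G=D_0$, we call it the *label lookahead*.

For every edge $e$ of $H$ from $a$ to $b$, the definition gives
$$z(a)\text{ is a prefix of }\psi(e)z(b),\text{ with equality if }e\text{ is the only edge leaving }a. \tag{2}$$

The next result is the key to termination.

**Proposition 1.** *Let $\psi:H\to G$ be a morphism, with $H$ critical and $\gamma^\star(H)=\gamma^\star(G)$. Then every finite prefix of every lookahead is tight in $G$.*

*Proof.* Put $\Gamma(\pi)=B_\pi^\top B_\pi$. Since the $B_e$ are contractions, extending $\pi$ can only decrease $\Gamma(\pi)$. Fix $\ell\ge1$, and for each node $a$ of $H$ set
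$$R_a=\sum_{j=0}^{\ell-1}\Gamma\big(z(a)_{\le j}\big)\succeq I.$$
Let $e$ go from $a$ to $b$, and let $f=\psi(e)$. By (2), $z(a)_{\le j+1}$ is a prefix of $f\,z(b)_{\le j}$. Hence $B_f^\top\Gamma(z(b)_{\le j})B_f\preceq\Gamma(z(a)_{\le j+1})$. Summing over $j$ gives
$$R_a-B_f^\top R_bB_f\succeq I-\Gamma\big(z(a)_{\le\ell}\big)\succeq0. \tag{3}$$
Now let $Q_a^m=(P^m_{\psi(a)})^{1/2}R_a(P^m_{\psi(a)})^{1/2}$. Then
$$g_e(Q^m)=\gamma\,\|R_b^{1/2}B_f^mR_a^{-1/2}\|\longrightarrow\gamma\,\|R_b^{1/2}B_fR_a^{-1/2}\|\le\gamma.$$
If $z(a)_{\le\ell}$ were not tight, the left side of (3) would be positive definite. The limit would then be below $\gamma$ on the edges leaving $a$, contradicting Lemma 5. ∎

**Proposition 2.** *Let $\psi:H\to G$ be a morphism of graphs without sinks. If every lookahead has length at least $\ell$, then*
$$\gamma^\star(H)\le\gamma^\star(G^{[\ell]})\le\gamma^\star(D_\ell)\le n^{1/(2\ell+2)}\rho(\mathcal A).$$

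*Proof.* By (2), $a\mapsto z(a)_{\le\ell}$ is a morphism $H\to G^{[\ell]}$. Reading labels gives a morphism $G^{[\ell]}\to D_\ell$. Lemma 2 and Theorem 1 give the last inequality. ∎

### C. Certificate of optimality

**Theorem 2.** *Let $G$ be path-complete, with value $\gamma$, attained or not.*

*(i) If $G$ has a critical subgraph in which every label lookahead has length at least $\ell$, then $\rho(\mathcal A)\le\gamma\le n^{1/(2\ell+2)}\rho(\mathcal A)$.*

*(ii) With $L=L(G)$, the following are equivalent:*

- *(a) $\gamma=\rho(\mathcal A)$;*
- *(b) $\gamma^\star(G^{[L]})=\gamma$;*
- *(c) $G$ has a tight path of length $L$;*
- *(d) $G$ has a closed path $c$ with $1\le|c|\le L$ and $\rho(A_c)=\gamma^{|c|}$;*
- *(e) $G^{[L]}$ contains a directed cycle of value $\gamma$.*

*Proof.* Part (i) follows from Theorem 1 and Proposition 2. We prove (ii).

(a)⇒(b). By Lemma 3, $\rho(\mathcal A)\le\gamma^\star(G^{[L]})\le\gamma$.

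(b)⇒(c). Apply Proposition 1 to the projection of a critical subgraph of $G^{[L]}$. By Lemma 3(ii), each of its nodes is a prefix of its own lookahead, and is therefore a tight path of length $L$.

(c)⇒(d). This is Lemma 6.

(d)⇒(e). We may assume that $c$ is not a power of a shorter path. The length-$L$ prefixes of the $|c|$ shifts of $ccc\cdots$ are then distinct and form a directed cycle of $G^{[L]}$. Its value is at most $\gamma$. Composing (1) around it shows that its value is at least $\rho(A_c)^{1/|c|}=\gamma$.

(e)⇒(a). All lookaheads in a directed cycle are infinite. Letting $\ell\to\infty$ in Proposition 2 gives $\gamma\le\rho(\mathcal A)$. ∎

**Remark 1.** Theorem 4 of [1] is the limiting case $\ell\to\infty$ of part (i). Indeed, the tight subgraph has value $\gamma$ [1, Proposition 1]. If its out-degrees are at most one, it contains a critical subgraph of $G$ with infinite lookaheads. Condition (e) is a converse: after enough lifting, every exact bound is carried by a single cycle. The number $L$ is very large, but the algorithm below never uses it.

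## V. MAIN ALGORITHM

As in the analysis of [1], values are computed and compared exactly.

**Algorithm 1** (Lifting along critical subgraphs). Start from a path-complete graph $G_0$, viewed as the graph of its paths of length zero. For $t=0,1,2,\dots$:

1. Compute $\gamma_t=\gamma^\star(G_t)$ and a critical subgraph $H_t$ of $G_t$.
2. Call a node a *candidate* if it has at least two outgoing edges in $H_t$. If there is none, return $\gamma_t$.
3. Select a candidate $v_t$. If a nonempty subpath $c$ of $v_t$ satisfies $\rho(A_c)=\gamma_t^{|c|}$, return $\gamma_t$.
4. Let $G_{t+1}$ be the forward lift or the short lift of $G_t$ at $v_t$.

Write $W_t$ for the code of $G_t$. By Lemma 3, $\gamma_t$ is nonincreasing and at least $\rho(\mathcal A)$. By Lemma 4, the paths $v_t$ are distinct, so
$$|v_t|\to\infty\quad\text{along every infinite run.} \tag{4}$$

### A. Arbitrary selection rules

**Theorem 3.** *For every selection rule, a value returned by Algorithm 1 equals $\rho(\mathcal A)$. Along an infinite run, $\gamma_t$ decreases strictly infinitely often. Consequently, the algorithm terminates if and only if it reaches an exact graph.*

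*Proof.* If the algorithm stops in step 2, all lookaheads in $H_t$ are infinite and Theorem 2(i) applies. If it stops in step 3, then $\gamma_t=\rho(A_c)^{1/|c|}\le\rho(\mathcal A)$.

Suppose that an infinite run has $\gamma_t=\gamma_s$ for all $t\ge s$. Let $L=L(G_s)$, and let $d$ be the largest length in $W_s$. By (4), there is $t\ge s$ with $|v_t|\ge L+d$. Let $\psi:H_t\to G_s$ be the morphism of Lemma 3(iii).

An infinite path of $H_t$ starting at $v_t$ corresponds to a path $\omega$ of $G_0$ with prefix $v_t$. Its image under $\psi$ visits the nodes $W_s(\sigma^j\omega)$. For $j\le L$, these nodes depend only on $v_t$, as do the first $L$ labels. So the lookahead of $v_t$ has a prefix of length $L$ with the same labels as $(v_t)_{\le L}$.

This prefix is tight by Proposition 1. By Lemma 6, the test in step 3 succeeds at iteration $t$, a contradiction. The last assertion follows because $\gamma_t$ cannot decrease below $\rho(\mathcal A)$. ∎

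### B. Convergence and termination

**Lemma 7.** *If every candidate at iteration $t$ has length at least $\ell$, then $\gamma_t\le\gamma^\star(G_0^{[\ell]})$.*

*Proof.* Consider lookaheads for the projection $H_t\to G_0$. A candidate $v$ has $|z(v)|\ge|v|\ge\ell$. From any other node $a$, follow the unique outgoing edges. Either this goes on forever and $z(a)$ is infinite, or it reaches a candidate $v$ and $|z(a)|\ge|z(v)|$ by (2). Proposition 2 applies. ∎

Let $d_t$ be the least length of a candidate at iteration $t$. We call a selection rule *fair* if $d_t$ is unbounded along every infinite run. We use two rules.

- The *shortest-first rule* selects a candidate of length $d_t$.
- The *weighted rule* selects a candidate minimizing
$$\kappa_t(v)=|v|+\min\big\{2^{|v|},\ \gamma_t^{|v|}/\|A_v\|\big\},$$
where the quotient is $+\infty$ if $A_v=0$.

Both satisfy $|v_t|\le d_t+2^{d_t}$, so both are fair by (4). Any other rule, including the greedy rule of [1], becomes fair if shortest-first is used on an infinite set of iterations, however sparse.

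**Theorem 4.** *Run Algorithm 1 with a fair rule, from any path-complete graph $G_0$. Either it returns $\rho(\mathcal A)$, or $\gamma_t\to\rho(\mathcal A)$. Moreover, the following are equivalent:*

- *(a) the algorithm terminates;*
- *(b) some finite sequence of lifts of $G_0$ yields an exact graph;*
- *(c) $G_0^{[\ell]}$ is exact for some $\ell$.*

*In particular, it terminates whenever some primal or dual De Bruijn graph is exact.*

*Proof.* Consider an infinite run and fix $\ell$. By fairness, Lemma 7 and Proposition 2, there is $t$ with
$$\gamma_t\le\gamma^\star(G_0^{[\ell]})\le\gamma^\star(D_\ell)\le n^{1/(2\ell+2)}\rho(\mathcal A).$$
Since $\gamma_t$ is nonincreasing, this proves convergence. Under (c), it also shows that an infinite run would reach an exact graph, which Theorem 3 excludes. So (c) implies (a).

Theorem 3 shows that (a) implies (b). The paths of length $\ell$ refine any given code when $\ell$ is large, so (b) implies (c). The last assertion follows from $\gamma^\star(G_0^{[\ell]})\le\gamma^\star(D_\ell)\le\gamma^\star(D_{\ell,\ell})$. ∎

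**Remark 2.** For convergence alone, it is enough to change the selection rule in [1]. Assume that optima are attained, as in [1], and that $G_0$ has no parallel edges, a property preserved by forward lifts. At infinitely many iterations, select a shortest node among those with two tight outgoing edges. The tight subgraph contains a critical subgraph, so Lemma 7 gives $\gamma_t\le\gamma^\star(D_{|v_t|})$ at those iterations. Convergence then follows from (4).

Termination can also be guaranteed by a condition on the matrices. Normalize $\rho(\mathcal A)=1$. Following [10], call a word $c$ *dominant* if it is not a power of a shorter word, $\rho(A_c)=1$, and there is $\theta<1$ such that $\rho(A_u)\le\theta$ for every nonempty word $u$ that is not a power of a cyclic shift of $c$.

**Corollary 1.** *Suppose that $\rho(\mathcal A)=1$, that the products are bounded, and that $c$ is dominant. Suppose also that $A_c$ has only one eigenvalue of modulus one, counted with multiplicity. Then Algorithm 1 terminates for every $G_0$ and every fair rule.*

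*Proof.* See Appendix C. ∎

The word $c$ need not be known in advance. Dominance is also not necessary: for orthogonal matrices $D_0$ is exact, so the algorithm terminates.

### C. Size of the graphs

Let $\nu$ be an extremal norm. Call a word $u$ *extremal* if $\nu(A_u)=\rho(\mathcal A)^{|u|}$, and let $N_k\ge1$ be the number of extremal words of length $k$. Every contiguous subword of an extremal word is extremal, so $N_{j+k}\le N_jN_k$. Hence
$$\mu:=\lim_k N_k^{1/k}=\inf_kN_k^{1/k}\in[1,M].$$
We have $\mu<M$ as soon as one product satisfies $\rho(A_u)<\rho(\mathcal A)^{|u|}$, since a high power of $u$ is then not extremal.

**Theorem 5.** *Run Algorithm 1 from $D_0$ with short lifts.*

*(i) With the shortest-first rule, for every $\ell$ it reaches a graph with at most $M^\ell$ nodes and value at most $\gamma^\star(D_\ell)$.*

*(ii) With the weighted rule, if $\mathcal A$ has an extremal norm, it reaches a graph with at most $(\mu+o(1))^\ell$ nodes and value at most $n^{1/(2\ell+2)}\rho(\mathcal A)$. Here $\mathcal A$ is fixed and $\ell\to\infty$.*

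For (ii), we need a candidate that is short and also has a product of large norm.

**Lemma 8.** *Let $\rho(\mathcal A)=1$, let $\nu$ be extremal, and suppose that $\gamma:=\gamma_t>n^{1/(2\ell+2)}$. Then some candidate $v$ satisfies*
$$|v|<\ell\qquad\text{and}\qquad\nu(A_v)^2\ge\frac{\gamma^{2|v|}}{n(\ell+1)}.$$

*Proof.* By John's ellipsoid theorem, there is $Q\succ0$ with $\nu(x)^2\le x^\top Qx\le n\nu(x)^2$ for all $x$. Thus
$$\Gamma(u):=\gamma^{-2|u|}A_u^\top QA_u\preceq n\gamma^{-2|u|}\nu(A_u)^2Q.$$
Let $z$ be the label lookahead in $H_t$. Let $P_a\succeq Q$ be the sum of $\Gamma(u)$ over the prefixes $u$ of $z(a)$ with $0\le|u|\le\ell$. By (2), every edge $(a,b,i)$ of $H_t$ satisfies
$$P_a-\gamma^{-2}A_i^\top P_bA_i=Q-\sum_u\Gamma(u), \tag{5}$$
where $u$ runs over the prefixes of $i\,z(b)$ with $\min(\ell,|z(a)|)<|u|\le\ell+1$.

If $a$ is not a candidate, then $z(a)=i\,z(b)$. In that case, and also when $|z(a)|\ge\ell$, the sum has at most one term, of length $\ell+1$. This term is at most $n\gamma^{-2\ell-2}Q\prec Q$.

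Otherwise, $a$ is a candidate with $|a|\le|z(a)|<\ell$. The sum has at most $\ell+1$ terms. Each word $u$ extends the labels of $a$, so each term is at most $n\gamma^{-2|a|}\nu(A_a)^2Q$.

If the lemma failed, (5) would therefore be positive definite on every edge. This would give $\gamma^\star(H_t)<\gamma$, a contradiction. ∎

*Proof of Theorem 5.* The graph $G_t$ has $1+(M-1)t$ nodes, and the algorithm cannot stop while $\gamma_t>\rho(\mathcal A)$.

(i) While $\gamma_t>\gamma^\star(D_\ell)$, Lemma 7 gives $|v_t|<\ell$. There are $(M^\ell-1)/(M-1)$ such words, and each is lifted at most once.

(ii) Normalize $\rho(\mathcal A)=1$, which does not change $\kappa_t$. Choose $K\ge1$ with $K^{-1}\|A\|\le\nu(A)\le K\|A\|$ for all matrices $A$, and put $m=\ell+K\sqrt{n(\ell+1)}$. While $\gamma_t>n^{1/(2\ell+2)}$, Lemma 8 gives $\kappa_t(v_t)\le m$. Hence $|v_t|\le m$, and
$$2^{|v_t|}\le m\qquad\text{or}\qquad\nu(A_{v_t})\ge1/(Km).$$
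The number of words of the first kind is polynomial in $m$.

To count those of the second kind, fix $k$. Choose $\theta\in(0,1)$ with $\nu(A_u)\le\theta$ for all non-extremal words of length $k$. Cut a word of the second kind into blocks of length $k$ and a shorter remainder. At most $r=\log(Km)/\log(1/\theta)$ blocks are non-extremal.

Such a word is determined by its length, its remainder, the positions and contents of its non-extremal blocks, and its extremal blocks. So there are at most
$$(m+1)\,M^k\,(1+mM^k)^r\,N_k^{m/k}=N_k^{\ell/k}e^{o(\ell)}$$
of them. Each word is lifted at most once, and $N_k^{1/k}$ is arbitrarily close to $\mu$ for large $k$. ∎

## VI. EXAMPLES

### A. An exponential gain over De Bruijn graphs

Let $A_1=R$ be the planar rotation by $\pi/2$, and let $A_2=xy^\top$ with $x=(1,1)^\top$ and $y=(1,0)^\top$. Both matrices have operator norm one for the maximum norm, and $\rho(R)=1$. So $\rho(\mathcal A)=1$.

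**Proposition 3.** *Start Algorithm 1 from $D_0$, with any rule and either lift. Then $G_t$ has $t+1$ nodes, and*
$$2^{1/(2t+4)}\le\gamma_t=\gamma^\star(D_t)\le2^{1/(2t+2)}.$$

Relative accuracy $\varepsilon$ thus takes $\Theta(1/\varepsilon)$ nodes, against $2^{\Theta(1/\varepsilon)}$ for De Bruijn graphs.

*Proof.* We show by induction that $W_t=\{1^t\}\cup\{1^j2:0\le j<t\}$. This holds for $t=0$. Assume it for $t$.

Let $(\gamma,P)$ satisfy (1), and let $\lambda_-\le\lambda_+$ be the eigenvalues of $P_{1^t}$. The loop labeled $1$ at $1^t$ gives $\gamma^2\lambda_-\ge\lambda_+$. The closed path labeled $1^t2$ has a product of norm $\sqrt2$, so $\gamma^{2t+2}\lambda_+\ge2\lambda_-$. Hence $\gamma_t^{2t+4}\ge2$, and the algorithm does not stop.

For $t\ge1$, only $1^t$ and $2$ have several outgoing edges. We use the following claim.

*Claim.* Let a subgraph $H$ contain the edge $e$ from $2$ to $1^j2$ and the chain $1^j2\to\cdots\to2$. If (1) is feasible on $H-e$ for some $\gamma>1$, then it is feasible on $H$ for the same $\gamma$.

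To prove it, let $s>0$ be the largest number with $s\,yy^\top\preceq P_2$. The constraint on an edge from $2$ to $b$ reads $x^\top P_bx\le\gamma^2s$. For $0<\delta<1$, replace the matrices on the chain by
$$P_2'=(1-\delta)s\,yy^\top+\delta P_2,\qquad P'_{1^k2}=\gamma^{-2k}(R^k)^\top P_2'R^k\quad(1\le k\le j).$$
No matrix has increased, the chain constraints hold with equality, and $s\,yy^\top\preceq P_2'$. So all constraints of $H-e$ still hold. As $\delta\to0$, we have $x^\top P'_{1^j2}x\to\gamma^{-2j}s<\gamma^2s$. The constraint on $e$ therefore holds for small $\delta$, which proves the claim.

If $H_t$ contained such an edge $e$, it would contain the chain, because it has no sinks. Since $\gamma_t>1$, the claim would contradict criticality. Hence $1^t$ is the only candidate, and either lift gives the stated $W_{t+1}$. Finally, Lemma 7 gives $\gamma_t\le\gamma^\star(D_t)$, and Lemma 3(iii) gives the reverse inequality. ∎

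### B. The original algorithm need not converge

**Proposition 4.** *There are four $3\times3$ matrices with JSR one for which the algorithm of [1], started from $D_1$, has an infinite run with constant value at least $2^{1/6}$. Along this run, every optimum is attained and no tie occurs in the selection.*

*Proof.* Let $\gamma\ge2^{1/6}$ be the value of $D_1$ for the pair $(R,xy^\top)$. We first check that it is attained. Without the loop at node $2$, any solution of (1) at a level $\gamma'$ can be modified so that $\operatorname{tr}P_1=1$ and $P_2=\gamma'^2RP_1R^\top$. The condition number of $P_1$ is at most $\gamma'^2$. Letting $\gamma'\downarrow\gamma$, compactness gives a positive definite solution at level $\gamma$. The claim above, with $j=0$, restores the loop. Call the resulting matrices $Q_1,Q_2$.

Now take
$$A_1=R\oplus0,\qquad A_2=xy^\top\oplus0,\qquad A_3=0_{2\times2}\oplus1,\qquad A_4=0.$$
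Their JSR is one. For $k\ge1$, consider the code $\{3^k\}\cup\{3^ji:0\le j<k,\ i\ne3\}$, which gives $D_1$ for $k=1$. Its value is at least $\gamma$, because of the subgraph on the nodes $1$ and $2$.

Put $Q_w=\delta I$ for $w\notin\{1,2\}$, and $P_w=Q_w\oplus\gamma^{-2j(w)}$, where $j(w)$ counts the letters $3$ in $w$. For small $\delta>0$, this family satisfies (1) at level $\gamma$, with the following tight edges.

- From $1$ or $2$, only the two edges ending in $\{1,2\}$ can be tight.
- From $4$, no edge is tight.
- From $3^ji$ with $j\ge1$, the only outgoing edge is tight.
- From $3^k$, the three edges to the nodes $3^{k-1}i$, $i\ne3$, are tight, and the loop is not.

The family is therefore optimal, and $3^k$ is the unique node with the most tight outgoing edges. Its forward lift gives the same code with $k+1$ in place of $k$. ∎

This run depends on which optimal solutions are returned, a choice that [1] leaves free. Theorem 3 shows that Algorithm 1 has no such run.

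### C. The exponent in Theorem 5 is sharp

**Proposition 5.** *Let $n,p\ge2$ be integers and $0<\lambda<1$. There is a system in dimension $n$ with $\rho(\mathcal A)=1$ and $\mu=p$ for which every code over $D_0$ of value at most $n^{1/(2\ell+2)}$ has at least $\mu^{\lambda(\ell+1)-1}$ members.*

*Proof.* Define $\theta\in(0,1)$ by $n\theta^2=n^\lambda$. Let $A_1,\dots,A_p$ be signed permutation matrices, with repetitions allowed. Add all matrices $\theta s\mathbf e_j^\top$, where $s\in\{\pm1\}^n$ and $\mathbf e_j$ is a standard basis vector. The maximum norm is extremal, and the extremal words are those over $\langle p\rangle$. So $\mu=p$.

Let $W$ be a code as in the statement, let $(\gamma,P)$ satisfy (1) on its graph, and let $w\in W$ be a word over $\langle p\rangle$. By Lemma 3(ii), for each letter $i$ there is a closed path at $w$ labeled $wi$. Since $A_w$ is a signed permutation,
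$$\gamma^{2|w|+2}(P_w)_{jj}\ge\theta^2s^\top P_ws\qquad\text{for all }s\text{ and }j.$$
Averaging over $s$ and summing over $j$ gives $\gamma^{2|w|+2}\ge n^\lambda$. Letting $\gamma$ tend to the value of the code, we get $|w|\ge\lambda(\ell+1)-1$. Every infinite word over $\langle p\rangle$ has exactly one such prefix $w$, so $\sum_wp^{-|w|}=1$. The bound follows. ∎

## VII. CONCLUSION

The tight-edge test of [1] extends to a characterization of exact path-complete bounds. With critical subgraphs and a fair selection rule, lifting always converges to the JSR, and it terminates exactly when lifting can produce an exact graph. The size needed for a given accuracy is bounded in terms of the extremal products of the system.

Two questions remain. For the purely greedy rule applied to critical subgraphs, Theorem 3 excludes stalling, but we have not proved convergence to the JSR. The effect of numerical tolerances on the stopping tests is also not analyzed here.

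## APPENDIX

### A. Proof of Lemma 5

For $P,Q\succ0$, the geometric mean $P\#Q\succ0$ is the largest symmetric $X$ with $\begin{pmatrix}P&X\\X&Q\end{pmatrix}\succeq0$ [12, Section 4.1].

Let $P,Q$ now be families, and let $e=(a,b,i)$, $\alpha>g_e(P)$ and $\beta>g_e(Q)$. The matrix $X=A_i^\top(P_b\#Q_b)A_i$ satisfies
$$\begin{pmatrix}\alpha^2P_a&X\\X&\beta^2Q_a\end{pmatrix}\succeq0,$$
so $X\preceq\alpha\beta\,(P_a\#Q_a)$. Hence the nodewise mean has $g_e(P\#Q)\le\sqrt{g_e(P)g_e(Q)}$. Iterating $Q\mapsto P\#Q$ gives, for each $s=2^{-j}$ with $j\ge1$, a family with gain at most $g_e(P)^{1-s}g_e(Q)^s$ on every edge $e$.

Suppose that an edge $f$ has $g_f(P^m)\le\alpha<\gamma$ for all large $m$. By criticality, some family $Q$ has $g_e(Q)<\gamma$ for all $e\ne f$. Fix $s$ so small that $\alpha^{1-s}g_f(Q)^s<\gamma$. For large $m$, the family obtained from $P^m$ and $Q$ has gain below $\gamma$ on every edge. This contradicts $\gamma^\star(H)=\gamma$. ∎

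### B. Proof of Lemma 6

For a path $\xi$, let $K(\xi)=\ker(I-B_\xi^\top B_\xi)$. This is the space of vectors whose norm is preserved at every step of $\xi$. For a closed path $c$, the matrix $B_c^m$ is similar to $\gamma^{-|c|}A_c$, so $\rho(B_c)=\gamma^{-|c|}\rho(A_c)$.

Let $\pi$ have length $L_n$ and no nonempty closed subpath with $\rho(B_c)=1$. We show by induction that each subpath of length $L_j$ has $\dim K\le n-j$. For $j=n$, this says that $\pi$ is not tight.

The case $j=0$ is trivial. Let $j<n$, and suppose that a subpath $\xi$ of length $L_{j+1}$ has $\dim K(\xi)\ge n-j$. The graph has at most $|S||E|^{L_j}$ paths of length $L_j$. So one of them, say $\eta$, occurs in $\xi$ both after $r$ edges and after $s$ edges, with $r<s$. The part $c$ of $\xi$ between these two positions is closed.

Both $B_{\xi_{\le r}}$ and $B_{\xi_{\le s}}$ map $K(\xi)$ isometrically into $K(\eta)$. Since $\dim K(\eta)\le n-j$, both maps are onto. Thus $B_c$ restricts to an isometry of $K(\eta)\ne\{0\}$ onto itself, and $\rho(B_c)=1$, a contradiction. ∎

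### C. Proof of Corollary 1

By Theorem 4, it suffices to find an exact $D_\ell$. Let $p=|c|$, and let $\Pi=\lim_jA_c^{2j}$ be the rank-one spectral projector of $A_c$.

*Step 1: leaving the periodic word causes a contraction.* Let $u$ begin with $c$ without being a power of $c$. Dominance applies to $c^{2j}u$, so $\rho(A_u\Pi)\le\theta$. That is, $\Pi A_u\Pi=\alpha\Pi$ with $|\alpha|\le\theta$.

Choose a Euclidean norm in which $\Pi$ is an orthogonal projector and $\|A_c\|=1$. Multiplying the norm on $\ker\Pi$ by a small constant keeps both properties. Since the products are bounded, it also gives $\|A_u\Pi\|\le\theta_1<1$ for all such $u$. Take coordinates in which this norm is the standard one, and let $K\ge1$ bound the norms of all products.

If $u$ begins with $c^{k-1}$, then $\|A_u(I-\Pi)\|\le K\|A_c^{k-1}(I-\Pi)\|$, which tends to zero as $k\to\infty$. So we can fix $k\ge2$ and $\theta_2\in(0,1)$ such that $\|A_u\|\le\theta_2$ whenever $u$ begins with $c^{k-1}$ and is not a power of $c$.

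For an infinite word $\omega$, let $\tau(\omega)\in\{0,1,\dots,\infty\}$ be the least $j$ such that $\sigma^j\omega$ begins with $c^k$. If $\tau(\omega)=0$ and $r=1+\tau(\sigma\omega)$ is finite, then
$$\omega_{\le r}=c\qquad\text{or}\qquad\|A_{\omega_{\le r}}\|\le\theta_2. \tag{6}$$
Indeed, if $\omega_{\le r}$ is a power of $c$, minimality of $r$ gives $r=p$. Otherwise $r>(k-1)p$, because $c$ is not a proper power and so occurs in $c^k$ only at multiples of $p$.

*Step 2: words avoiding $c^k$ decay.* Let $\nu$ be an extremal norm, and suppose that there are arbitrarily long extremal words avoiding $c^k$. By compactness, there are an infinite word $\omega$ avoiding $c^k$ and a vector $x$ such that $x_j=A_{\omega_{\le j}}x$ has $\nu(x_j)=1$ for all $j$.

Choose indices $j_1<j_2<\cdots$, with gaps tending to infinity, along which $x_j\to y$. Let $u_q$ be the part of $\omega$ between $j_q$ and $j_{q+1}$. Every limit point of $A_{u_q}$ fixes $y$, so $\rho(A_{u_q})>\theta$ for infinitely many $q$. But a long word avoiding $c^k$ is not a power of a cyclic shift of $c$, which contradicts dominance.

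So, at some length, all words avoiding $c^k$ have $\nu(A_u)<1$. Hence there are $K_1$ and $\lambda\in(0,1)$ with $\|A_u\|\le K_1\lambda^{|u|}$ for all words avoiding $c^k$.

*Step 3: the certificate.* Fix $\eta\in(0,1)$, and then an integer $m\ge p$, such that
$$\theta_2^2+\frac{\eta K^2K_1^2}{1-\lambda^2}\le1,\qquad KK_1\lambda^m\le\min(\theta_2,\sqrt\eta).$$
Let $0<\delta\le\eta$. Put $h(\omega)=\delta$ if $\tau(\omega)<p$, and $h(\omega)=\eta$ otherwise. Write $\bar\tau=\min(\tau,m)$ and $\Gamma_j=A_{\omega_{\le j}}^\top A_{\omega_{\le j}}$, and define
$$P(\omega)=\Gamma_{\bar\tau(\omega)}+\sum_{0\le j<\bar\tau(\omega)}h(\sigma^j\omega)\Gamma_j\succ0.$$
This matrix depends only on the first $\ell=m+(k+1)p$ letters of $\omega$, so it defines a family on $D_\ell$.

Let $i$ be the first letter of $\omega$, and let $r=1+\bar\tau(\sigma\omega)$. Then
$$X:=A_i^\top P(\sigma\omega)A_i=\Gamma_r+\sum_{1\le j<r}h(\sigma^j\omega)\Gamma_j.$$
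Step 2 gives $\|A_{\omega_{\le j}}\|\le KK_1\lambda^{j-1}$ for $1\le j\le r$. There are four cases.

- If $1\le\tau(\omega)\le m$, then $X=P(\omega)-h(\omega)I$.
- If $\tau(\omega)>m$, then $P(\omega)-X=\eta I+(1-h(\sigma^m\omega))\Gamma_m-\Gamma_{m+1}\succeq0$.
- If $\tau(\omega)=0$ and $\omega_{\le r}\ne c$, then $\|A_{\omega_{\le r}}\|\le\theta_2$, by (6) or by the choice of $m$. Hence $X\preceq I=P(\omega)$.
- If $\tau(\omega)=0$ and $\omega_{\le r}=c$, all weights in the sum equal $\delta$. Hence $X\preceq(1+\delta pK^2)P(\omega)$.

Thus $\gamma^\star(D_\ell)^2\le1+\delta pK^2$. Since $\ell$ does not depend on $\delta$, the graph $D_\ell$ is exact. ∎
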